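\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Unequal Chunks in Heterogeneous Live Streaming:\\ How Many Cuts Lift the Curse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chunk-based live streaming with one-to-one transmissions, $N$ identical peers with enough bandwidth achieve a delay of about $\log_2N$ chunk durations. Mathieu showed that heterogeneous peers with the same total bandwidth may need a delay $\Omega(N)$. This ``curse'' is proved for chunks of equal size. We ask what remains of it when the source may cut a few chunks into unequal pieces.

We work in the upload-constrained, full mesh model, with a fixed source capacity. Suppose that the bandwidth exceeds the feasibility limit by $V=o(N)$ times the stream rate, and that the source makes $\eta<1$ cuts per chunk on average. When $\eta N/V\to\infty$, we prove that the worst-case optimal delay is asymptotic to $\max(\log_2N,\kappa/\eta)$, where $\kappa$ solves $\kappa^\kappa=\eta N/V$ and is capped at $N$. For fixed $V>0$, this gives a sharp threshold: cutting one chunk out of $\log_2\log_2N$ makes every system asymptotically at least as fast as the homogeneous one, and no smaller constant multiple of this rate does. For each individual system, at delays of at least $\log_2N$ and cut rates of at most $1/3$, our scheme nearly matches the delay of any other with at most about twice as many cuts, plus a bounded number per delay period.
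\end{abstract}

\tableofcontents

\section{Introduction}

A peer-to-peer live streaming system divides its content into chunks, and a peer forwards a chunk only after receiving all of it. Each chunk has to be announced, requested and tracked, so the number of chunks per second is a cost. Delay analyses usually fix this number and give all chunks the same size.

Mathieu~\cite{mathieu} studied the effect of heterogeneous upload bandwidths in this setting. He found that heterogeneity tends to help a single chunk, but can be disastrous for a stream: if the system cannot do without its slow peers, some chunks have to wait for them. Equal chunk sizes enter his model as a simplification. In fact they are essential to this conclusion.

Take his example, with a stream of one chunk per second and $N=2n+1$ peers, $n\geq2$. The source emits one copy of the stream. One peer uploads $2n-1$ chunks per second, and each of the others uploads $1/n$.

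\paragraph*{Equal chunks.} The peers must upload $2n$ chunks per second, which is too much for the fast peer. Some slow peer must therefore send a chunk, and the delay is at least $n$ seconds.

\paragraph*{Unequal chunks.} The source cuts a piece of size $1/n$ from each chunk, and gives both pieces to the fast peer. That peer sends the small piece to $n$ slow peers and the large piece to all $2n$ of them. The volume is $2n-1$, so this takes one second. During the next second, the $n$ slow holders of the small piece pass it to the $n$ others. The delay is two seconds.

\medskip
This remedy doubles the number of pieces, and it is tailored to a system with one kind of slow peer. In general the slow peers may be spread over many orders of magnitude. Can the curse be lifted for all systems, and how many cuts does it take?

\subsection{Contribution}

We answer this question for one-to-one transmissions and a fixed source capacity. Let $V$ be the bandwidth available beyond the feasibility limit, and let $\eta<1$ be the allowed average number of cuts per chunk. If $V=o(N)$ and $\eta N/V\to\infty$, the optimal delay of the worst system is
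\[
(1+o(1))\max\Big(\log_2N,\ \frac{\kappa}{\eta}\Big),
\]
where $\kappa$ is the solution of $\kappa^\kappa=\eta N/V$, capped at $N$ (Theorem~\ref{thm:main}). The first term is the homogeneous delay. In the second one, $\kappa$ is the number of bandwidth scales that can each require pieces of their own. If $V=o(N)$ and $\eta N/V$ stays bounded, the worst-case delay is $\Theta(\log N+N/V)$, as it is without cuts.

For a constant $V>0$, the regime of Mathieu's $\Omega(N)$ bound, it is thus enough to cut a vanishing fraction of the chunks in two. The critical fraction is $1/\log_2\log_2N$.

Both of our bounds apply to individual systems. For delays $T\geq\log_2N$ and cut rates up to $1/3$, they show that a greedy grouping of the slow peers is within a factor $2+\delta$ of the best cut rate, up to an additive $O_\delta(1/T)$ and a factor $1+\delta$ on the delay (Theorem~\ref{thm:instance}). All these results are for large $N$ and centralized scheduling.

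Section~\ref{sec:model} defines the model and Section~\ref{sec:related} reviews earlier work. The lower bound is proved in Section~\ref{sec:lower} and the scheme is built in Section~\ref{sec:upper}. Section~\ref{sec:tradeoff} matches the two, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

We use the one-to-one, or $(1/1)$, model of~\cite{mathieu}, and change only the assumption on chunk sizes.

\subsection{Peers and bandwidth}

There are $N$ peers, and any of them can send to any other. Units are chosen so that a chunk has size $1$ and chunk $t$ is created at time $t$, for $t=0,1,2,\ldots$ Peer $i$ has upload bandwidth $u_i\geq0$. Downloads are unconstrained and there is no latency. For a set $G$ of peers, we write $u(G)=\sum_{i\in G}u_i$, and similarly for other weights.

The source provides $n_0$ copies of the stream, where $n_0\geq1$ is a fixed integer. The peers must make the other $M=N-n_0$ copies. The \emph{excess} of the system is
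\[
V=\sum_{i=1}^Nu_i-M .
\]
A bounded delay requires $V\geq0$, and we call such systems \emph{feasible}. (The parameter $V$ of \cite[Theorem~4]{mathieu} is smaller than ours by $n_0$.)

\subsection{Cutting chunks}

By making $c\geq0$ cuts in a chunk, the source turns it into $c+1$ \emph{pieces}, whose sizes are positive and sum to $1$. An uncut chunk counts as one piece. At time $t$, each piece of chunk $t$ is given to $n_0$ peers chosen by the source.

Pieces are atomic. Peers cannot cut them, and must hold a piece entirely before sending it. A peer performs one transmission at a time, without interruption, and peer $i$ needs a time $\sigma/u_i$ to send a piece of size $\sigma$ to one receiver.

A \emph{scheme} specifies the cuts and the transmissions. Its \emph{cut rate} is
\[
\limsup_{m\to\infty}\frac1m\,(\text{number of cuts in the first $m$ chunks}),
\]
which is the relative increase in the number of pieces.

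\subsection{Worst-case delay}

A scheme has \emph{delay} $T$ if, for every $t$, all peers hold all pieces of chunk $t$ by time $t+T$. For a given system, let $\tilde D^\eta$ be the infimum of the delays of schemes with cut rate at most $\eta$. We study
\[
\Delta(N,V,\eta)=\sup\tilde D^\eta,
\]
where the supremum is over all systems with $N$ peers and excess $V$.

\section{Related work}
\label{sec:related}

Homogeneous systems with equal chunks are well understood. Liu's snowball scheme~\cite{liu} doubles the number of copies at each step, and reaches a delay of about $\log_2N$ for a whole stream. Bonald \emph{et al.}~\cite{bonald} approach this value with epidemic schemes, and Bianchi \emph{et al.}~\cite{bianchi} treat peers with a bounded number of neighbors.

The closest work to ours is Mathieu's~\cite{mathieu}, which deals with arbitrary bandwidths and equal chunks. For all feasible systems it gives the bound $2(N-1)/u_{\min}$, where $u_{\min}$ is the smallest positive bandwidth, and it exhibits systems with constant excess and delay $\Omega(N)$. It also gives sufficient conditions for a small delay. In the $(1/1)$ model, these require an excess $\Omega(N/\log N)$ to guarantee a logarithmic delay.

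At the other extreme lie fluid models, where the data can be divided at no cost~\cite{kumar,liu08,mundinger}. Full capacity is then reached by giving each peer a stripe proportional to its bandwidth, which uses about $N$ stripes. Sizing the shares according to the speeds is also the principle of divisible load scheduling~\cite{divisible}. Hegde, Mathieu and Perino~\cite{hegde} studied by simulation how a common chunk size affects delay and overhead. We know of no earlier result on the number of unequal pieces needed to stream with a given delay.

Our scheme borrows several ideas. Proportional shares come from the fluid constructions, although we give them to groups of peers. A protected start for each chunk, followed by a bulk phase, is Mathieu's \emph{intra-then-inter} principle. The start is a snowball in which each copy is forwarded a bounded number of times, in the spirit of~\cite{liu,bianchi}. Loads are handled with Graham's list scheduling~\cite{graham} and Cruz's burstiness constraints~\cite{cruz}.

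\section{When cuts are necessary}
\label{sec:lower}

With a delay $T$, a peer of bandwidth $x$ can only send pieces of size at most $Tx$. Such a piece provides at most $NTx$ units of work, and is useless after a time $T$. If a class of peers has a total bandwidth much larger than $Nx$, it takes many of these pieces to keep it busy. It is cheaper to give that class larger pieces, but it still needs one every $T$ seconds.

To count such classes, let $W(x)=\sum_{i:\,u_i\leq x}u_i$. For $\lambda\geq3$, a \emph{$\lambda$-ladder} of length $L$ is a sequence of positive numbers $x_1,\ldots,x_L$ such that, with $x_0=V/N$,
\begin{equation}
W(x_j)>\lambda Nx_{j-1}\qquad(1\leq j\leq L).
\label{eq:ladder}
\end{equation}
As $W(x)\leq Nx$, this implies $x_j>\lambda x_{j-1}$, and therefore
\begin{equation}
Nx_i\leq\lambda^{-(j-i)}\,W(x_j)\qquad(0\leq i<j\leq L).
\label{eq:decay}
\end{equation}

\begin{theorem}
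\label{thm:lower}
Let $\lambda\geq3$, and consider a feasible system with a $\lambda$-ladder $x_1,\ldots,x_L$. Any scheme with cut rate at most $\eta$ and delay $T\leq1/(\lambda x_L)$ satisfies
\[
\eta T\geq\Big(1-\frac1\lambda\Big)^2\Big(L-\frac12\Big).
\]
\end{theorem}

\begin{proof}
The \emph{type} of a piece of size $\sigma\leq Tx_L$ is the smallest $j\geq1$ such that $\sigma\leq Tx_j$. Larger pieces have no type. Let $p_j$ be the number of pieces of type $j$ in the first $m$ chunks. In this proof, $O(1)$ refers to $m\to\infty$.

Ignore the transmissions that deliver a piece to a peer that already has it. The first $m$ chunks then generate a volume $mM$ of transmissions, all within $[0,m+T]$. Fix $j$. The peers with $u_i>x_j$ send at most $(m+T)(M+V-W(x_j))$ of this volume. So the peers with $u_i\leq x_j$ send at least $m(W(x_j)-V)-O(1)$.

These peers can only send pieces of type at most $j$. For a piece of type $j$ they send a volume at most $TW(x_j)$, because all its transmissions lie in an interval of length $T$. For a piece of type $i<j$ they send a volume at most $NTx_i$. Hence
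\[
m(W(x_j)-V)-O(1)\leq p_jTW(x_j)+\sum_{1\leq i<j}p_iNTx_i .
\]
We divide by $W(x_j)$ and use~\eqref{eq:decay}, also for $V=Nx_0$:
\[
m(1-\lambda^{-j})-O(1)\leq T\sum_{i=1}^j\lambda^{-(j-i)}p_i .
\]
Since $\sum_{j\geq1}\lambda^{-j}\leq\frac12$, summing over $j$ gives
\begin{equation}
m\Big(L-\frac12\Big)-O(1)\leq\frac{T}{1-1/\lambda}\sum_{i=1}^Lp_i .
\label{eq:count}
\end{equation}

A piece with a type has size at most $1/\lambda$. So a chunk with $c$ cuts has at most $c$ such pieces, unless all its $c+1$ pieces have a type, in which case $c+1\geq\lambda$. In both cases it has at most $c/(1-1/\lambda)$ of them. Thus $\sum_ip_i\leq(\eta+o(1))m/(1-1/\lambda)$, and we conclude by letting $m\to\infty$ in~\eqref{eq:count}.
\end{proof}

\paragraph*{Remark.} The proof needs each transmission to have a single sender, but it does not need transmissions to be sequential. It remains valid if peers may pause their transmissions or run several in parallel, as in the $(1/c)$ model of~\cite{mathieu}.

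\section{When cuts are sufficient}
\label{sec:upper}

Our scheme has two integer parameters: a period $F$, which is roughly the target delay, and a precision $q$.

\subsection{Grouping the slow peers}

A peer is \emph{slow} if $u_i<q^2/F$. The slow peers with $u_i\leq V/N$ have total bandwidth at most $V$, and we leave them unused. Algorithm~\ref{algo:groups} gathers the other slow peers into groups that can share pieces. We assume $N\geq q^2$.

\begin{algorithm}[ht]
\caption{Grouping of the slow peers}
\label{algo:groups}
\begin{algorithmic}[1]
\REQUIRE A feasible system, integers $q$ and $F$
\ENSURE Groups $G_1,\ldots,G_K$, with smallest bandwidths $y_1\leq\cdots\leq y_K$
\STATE $K\leftarrow0$
\FOR{each peer $i$ with $V/N<u_i<q^2/F$, by increasing bandwidth}
\IF{$K\geq1$ and $u(G_K)+u_i\leq Ny_K/q^2$}
\STATE add $i$ to $G_K$
\ELSE
\STATE $K\leftarrow K+1$; \ $G_K\leftarrow\{i\}$; \ $y_K\leftarrow u_i$
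\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

By construction,
\begin{equation}
u(G_j)\leq Nu_i/q^2\qquad\text{for all }i\in G_j .
\label{eq:light}
\end{equation}
For $j<K$, the first peer of $G_{j+1}$ did not fit in $G_j$, and no member of $G_j$ is faster than it. This gives
\begin{equation}
\frac{Ny_j}{q^2}<u(G_j)+y_{j+1}\leq\min\big(W(y_{j+1}),\ 2|G_j|\,y_{j+1}\big).
\label{eq:full}
\end{equation}
So a group with few members is followed by a large jump in bandwidth. If there are many groups, most of them have few members, and this limits their number.

\begin{lemma}
\label{lem:groups}
We have $K\leq N$. If $V>0$ and $K\geq2$, then also
\[
\Big(\frac{K-1}{2q^2}\Big)^{K-1}\leq\frac{q^2N}{FV}.
\]
\end{lemma}

\begin{proof}
The groups are disjoint and nonempty, so $K\leq N$. By~\eqref{eq:full} and the inequality of arithmetic and geometric means,
\[
\frac{q^2/F}{V/N}\geq\frac{y_K}{y_1}\geq\prod_{j<K}\frac{N}{2q^2|G_j|}\geq\Big(\frac{K-1}{2q^2}\Big)^{K-1}.\qedhere
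\]
\end{proof}

\subsection{Sharing the load}

The excess may be zero, so we cannot afford to lose any bandwidth to rounding. Two standard arguments take care of this.

A \emph{job} is a set of transmissions with a common release time, and its \emph{volume} is the amount of data to be sent. A \emph{flow} is a family of jobs with nonnegative release times, finitely many in each bounded interval. It is \emph{$(\rho,\beta)$-bounded} if the volume released in any closed interval of length $x$ is at most $\rho x+\beta$.

\begin{lemma}
\label{lem:share}
Let $G$ be a set of peers with positive weights $\rho_i$ that sum to $\rho$. The jobs of a $(\rho,\beta)$-bounded flow, each of volume at most $w$, can be distributed over $G$ so that the flow of each peer $i$ is
\[
\Big(\rho_i,\ w+\frac{\rho_i}{\rho}\big(\beta+|G|w\big)\Big)\text{-bounded.}
\]
\end{lemma}

\begin{proof}
Let $\rho_iz_i$ be the volume given to $i$ so far, and let $z=\min_iz_i$. In order of release, give each job to a peer with $z_i=z$. This preserves the inequalities $z\leq z_i\leq z+w/\rho_i$. The total volume $Z$ distributed so far therefore satisfies $\rho z\leq Z\leq\rho z+|G|w$. Between two stages $(z,Z)$ and $(z',Z')$, peer $i$ receives at most
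\[
w+\rho_i(z'-z)\leq w+\frac{\rho_i}{\rho}\big(Z'-Z+|G|w\big).
\]
For the jobs of an interval of length $x$, we have $Z'-Z\leq\rho x+\beta$.
\end{proof}

Jobs will be either \emph{urgent} or \emph{ordinary}. Whenever a peer is free, it starts a released urgent transmission if there is one, and otherwise a released ordinary one. Within each class, it follows the order of release. Transmissions are never interrupted, but urgent work can come between two transmissions of an ordinary job.

\begin{lemma}
\label{lem:queue}
Suppose that a peer of bandwidth $u$ has an $(a,\alpha)$-bounded urgent flow and a $(u-a,\beta)$-bounded ordinary flow, with $a<u$. Then it completes each ordinary job within $(\alpha+\beta)/(u-a)$ of its release.
\end{lemma}

\begin{proof}
Take an ordinary job released at $t_1$ and unfinished at $t_2\geq t_1$. Let $t_0\leq t_1$ be the beginning of the current busy period. Throughout $[t_0,t_2]$, the peer works on urgent jobs released in $[t_0,t_2]$ or on ordinary jobs released in $[t_0,t_1]$. So
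\[
u(t_2-t_0)\leq a(t_2-t_0)+\alpha+(u-a)(t_1-t_0)+\beta,
\]
that is, $(u-a)(t_2-t_1)\leq\alpha+\beta$.
\end{proof}

\subsection{The diffusion scheme}

We now show that about one cut per group and per period is enough. In this subsection, the constants in $O(\cdot)$ are absolute and those in $O_q(\cdot)$ depend only on $q$.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $q\geq14$ be an integer, and let $N$ be large enough in terms of $q$ and $n_0$. Take any feasible system and any integer $F\geq\log_2N$, and let $K$ be given by Algorithm~\ref{algo:groups}.
\begin{enumerate}
\item[(a)] If $K+3q^4+1\leq F$, there is a scheme with delay $(1+C_0/q)F$ and cut rate at most $(K+3q^4+1)/F$. It cuts no chunk more than once.
\item[(b)] If $K=0$, there is a scheme with delay $O_q(F)$ and no cuts.
\end{enumerate}
\end{theorem}

Each piece follows a tree with three layers. The \emph{trunk} is a tightly timed snowball, which uses little bandwidth. The \emph{branches} carry the piece to many senders in a few more hops. The \emph{twigs} make most of the copies, and they are the only layer where slow peers work. A large piece may spend a time close to $F$ in the trunk, but goes quickly through the twigs. A small piece does the opposite. This is why the final delay is a maximum of two terms and not their sum.

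\begin{proof}
Put $\eps=1/q$. Both $N$ and $F$ are large in terms of $q$ and $n_0$, and we use this without further mention. We prove (a) first.

\paragraph*{Step 1: the tree.} We build a rooted tree with $M$ edges, whose nodes stand for the copies of a piece. Let $k\geq0$ be the largest integer with $2^{k(q-1)}\leq N/F^3$, or $k=0$ if there is none. Put $P=2^{k(q-1)}$ and $h=\lfloor\log_2(N/P)\rfloor$. Then
\begin{equation}
k(q-1)\leq F,\qquad h\leq3\log_2F+q .
\label{eq:kh}
\end{equation}

The trunk is grown in $k$ blocks of $q$ steps. Each block has a set of starting nodes, which is the root for the first block. At each step, one child is added to every starting node of the block and to every node created earlier in the block. The nodes created at the last step are the starting nodes of the next block. A block thus multiplies the number of starting nodes by $2^{q-1}$, and we end with $P$ of them.

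The nodes that have received children so far are the \emph{trunk nodes}. Each has at most $q$ children, all created in one block. The number $M_1$ of edges so far is $0$ if $k=0$, and at most $4P$ otherwise. In both cases $M_1\leq4N/F^3$.

From the last $P$ starting nodes, we continue in breadth-first order, giving $q$ children to each node until the tree has $M$ edges. The last parent may get fewer. These new parents are called \emph{branch nodes} if they have a grandchild, and \emph{twig nodes} otherwise. Their \emph{depth} is counted from the $P$ starting nodes. If there is a parent at depth $d$, that depth contains $Pq^d\leq N$ nodes, so $d\leq h$.

Let $M_2$ and $M_3$ be the numbers of edges out of branch nodes and twig nodes. There are at most $\lceil N/q\rceil$ new parents, and they come first in breadth-first order, so there are at most $\lceil N/q^2\rceil$ branch nodes. Hence
\[
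M_2\leq2\eps N,\qquad M_3=M-M_1-M_2\geq N/2 .
\]

For each piece, we will assign to every parent node a \emph{host}, the peer that performs the transmissions out of that node. A peer may host several nodes of the same piece. It is enough to ensure that no transmission starts before the piece is created, and that the transmission into a node ends before those out of it start.

Indeed, the receivers can be named afterwards. Add $n_0-1$ isolated nodes, which together with the root are the copies given by the source. There are now $N$ nodes. Match each host with the earliest completed node among those it hosts, and match the remaining peers with the remaining nodes arbitrarily. Every peer then receives the piece exactly once, and every host has it before it has to send it.

\paragraph*{Step 2: roles of the peers.} Take $F$ copies of the trunk. The pieces of chunk $t$ use copy number $t\bmod F$. These copies have at most $FM_1\leq4N/F^2$ trunk nodes in all. We host them permanently on peers with $u_i\geq1-\eps$, putting at most $\lceil u_i/2\rceil$ nodes on peer $i$. There is enough room, because these peers have total bandwidth at least $M-(1-\eps)N\geq\eps N/2$. Note that they satisfy
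\begin{equation}
\lceil u_i/2\rceil\leq u_i/(1-\eps).
\label{eq:hosting}
\end{equation}
Let $Fa_i$ be the number of edges out of the trunk nodes hosted by $i$. Then $\sum_ia_i=M_1$ and $Fa_i\leq2qu_i$. In particular $a_i\leq\eps u_i$.

Let $G_*$ be the set of trunk hosts with $u_i<q^2$, so that $u(G_*)\leq4q^2N/F^2$. Sending a large piece at the wrong moment would make these peers late for the trunk. Outside the trunk, they will only send small pieces.

Branch nodes will be hosted in $A=\{i\notin G_*:u_i\geq\frac12\}$. We have
\[
u(A)\geq M-N/2-u(G_*)\geq N/3 .
\]
Put $b_i=M_2u_i/u(A)\leq6\eps u_i$ for $i\in A$, and $b_i=0$ otherwise. The bandwidth left for the twigs is $r_i=u_i-a_i-b_i$. It satisfies $r_i\geq u_i/2$ and $\sum_ir_i=M_3+V$.

Slow peers have $u_i<\frac12$, so they host neither trunk nor branch nodes, and have $r_i=u_i$. Let $G_0$ be the set of peers that are neither slow nor in $G_*$. It contains $A$, so $r(G_0)\geq N/6$.

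We call $G_1,\ldots,G_K$, and $G_*$ if it is nonempty, the \emph{special groups}. Together with $G_0$, they partition the peers other than the unused ones. Therefore
\begin{equation}
r(G_0)+\sum_{G\text{ special}}r(G)\geq M_3 .
\label{eq:budget}
\end{equation}
Moreover, every special group $G$ satisfies
\begin{equation}
r(G)\leq\eps^2Nr_i\qquad\text{for all }i\in G .
\label{eq:special}
\end{equation}
For $G_1,\ldots,G_K$, this is~\eqref{eq:light}. For $G_*$, it follows from $r(G_*)\leq4q^2N/F^2$ and $r_i\geq\frac14$.

\paragraph*{Step 3: the cuts.} In each period, a special group $G$ takes charge of an amount $\sigma_G=Fr(G)/M_3$ of the stream. The sum $S$ of these amounts satisfies
\[
S\leq\frac{2F}{N}\Big(\frac{q^2N}{F}+\frac{4q^2N}{F^2}\Big)\leq3q^2 .
\]
Divide each $\sigma_G$ into $\lceil q^2\sigma_G\rceil$ equal parts, of size at most $\eps^2$. There are at most $K+1+3q^4\leq F$ parts, so we can attach them to distinct residues modulo $F$.

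If the residue of $t$ has a part, chunk $t$ is cut into a \emph{small} piece of that size and a \emph{large} piece. Otherwise the whole chunk is a large piece. This gives the announced cut rate. The twig nodes of a small piece will be hosted in the corresponding special group, and those of a large piece in $G_0$.

The sizes are periodic. So among the chunks created in a closed interval of length $x$, the small pieces and the large pieces have respective total sizes at most
\begin{equation}
\frac SFx+S\qquad\text{and}\qquad\Big(1-\frac SF\Big)x+1+S .
\label{eq:sizes}
\end{equation}

\paragraph*{Step 4: the timetable.} Divide time into rounds of length $\theta=1+5\eps$. A round consists of one long slot of length $1+2\eps$ and $q$ short slots of length $3\eps^2$. Counting from the first round that begins at or after time $t$, the large piece of chunk $t$ performs step $j$ of the trunk in the $j$th long slot. Its small piece, if any, performs step $j$ in the $j$th short slot. Each trunk transmission is an urgent job, released at the beginning of its slot. All other jobs are ordinary.

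We check by induction on the slots that urgent jobs end within their slot. An ordinary transmission of a trunk host lasts at most $\eps^2/(1-\eps)$: either the host has $u_i\geq q^2$, or it belongs to $G_*$ and the piece is small. Two chunks that use the same copy of the trunk start more than $q$ rounds apart, so each trunk node releases at most one transmission per slot. By~\eqref{eq:hosting}, the time a host needs to finish its current transmission and then its urgent work is at most
\[
\frac{\eps^2+1}{1-\eps}\leq1+2\eps\ \text{ in a long slot,}\qquad
\frac{2\eps^2}{1-\eps}\leq3\eps^2\ \text{ in a short slot.}
\]
This proves the claim. A piece of chunk $t$ has therefore crossed the trunk by time $t+\tau$, where by~\eqref{eq:kh}
\begin{equation}
\tau=\begin{cases}
\theta(kq+1)\leq(1+O(\eps))F&\text{for a large piece,}\\
\theta(k+1)=O(\eps F)&\text{for a small piece.}
\end{cases}
\label{eq:tau}
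\end{equation}

The transmissions out of a branch or twig node form one ordinary job. For a branch node of depth $d$, we release it at $t+\tau+d\Lambda$. For a twig node, we release it at $t+\tau+h\Lambda$. The constant $\Lambda$ is chosen in Step~6, and the estimates of Step~5 do not depend on it. The condition of Step~1 holds as soon as every branch job ends within $\Lambda$ of its release.

\paragraph*{Step 5: the flows.} We bound the flows of each peer, and choose the remaining hosts with Lemma~\ref{lem:share}.
\begin{itemize}
\item \emph{Trunk.} Fix an edge of one copy of the trunk, and one kind of piece, small or large. For the chunks $t$ concerned, the release time is $t$, plus a constant, plus a term in $[0,\theta)$. An interval of length $x$ contains at most $x/F+2$ of these times. The pieces of a chunk have total size $1$, so the urgent flow of peer $i$ is $(a_i,2Fa_i)$-bounded, hence $(a_i,4qu_i)$-bounded.

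\item \emph{Branches.} Applying~\eqref{eq:sizes} at each depth shows that the flow of branch jobs is $(M_2,M_2(1+2S))$-bounded. Its jobs, if there are any, have volume at most $q$. We distribute them over $A$ with weights $b_i$. As $b_i/M_2\leq3u_i/N$ and $u_i\geq\frac12$, each $i\in A$ gets a $(b_i,O_q(u_i))$-bounded flow.

\item \emph{Twigs of large pieces.} By~\eqref{eq:budget}, we have $M_3(1-S/F)\leq r(G_0)$. So by~\eqref{eq:sizes} this flow is $(r(G_0),M_3(1+S))$-bounded, with jobs of volume at most $q$. We distribute it over $G_0$ with weights $r_i$. As $r(G_0)\geq N/6$, each $i\in G_0$ gets an $(r_i,q+O_q(u_i))$-bounded flow.

\item \emph{Twigs of a special group $G$.} This flow has period $F$ and volume $M_3\sigma_G=Fr(G)$ per period, so it is $(r(G),Fr(G))$-bounded. Its jobs have volume at most $w=q\sigma_G$. By~\eqref{eq:special}, we have $w\leq2\eps Fr_i$ for all $i\in G$, and so $|G|w\leq2\eps Fr(G)$. With weights $r_i$, each $i\in G$ gets an $(r_i,(1+4\eps)Fr_i)$-bounded flow.
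\end{itemize}

\paragraph*{Step 6: the delay.} For each peer in use, the ordinary flow is bounded with rate $b_i+r_i=u_i-a_i\geq(1-\eps)u_i$. So Lemma~\ref{lem:queue} applies. The time from the release of an ordinary job to its completion is at most
\begin{itemize}
\item $O_q(1)$ in $A$, where $u_i\geq\frac12$;
\item $2q/u_i+O_q(1)\leq2\eps F+O_q(1)$ in $G_0$, where $u_i\geq q^2/F$;
\item $(1+4\eps)F+O_q(1)$ in a special group, where $b_i=0$.
\end{itemize}
We take for $\Lambda$ the first of these bounds, which makes the scheme valid. By~\eqref{eq:tau}, large and small pieces alike reach all peers within
\begin{equation}
(1+O(\eps))F+O_q(h+1).
\label{eq:total}
\end{equation}
By~\eqref{eq:kh}, the last term is at most $\eps F$. This proves (a).

For (b), we run the same construction with $k=0$. There is no trunk node and no special group, so nothing is cut. The maximality of $k$ was only used to bound $h$, so~\eqref{eq:total} still holds, now with $h\leq\log_2N\leq F$.
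\end{proof}

\section{The price of lifting the curse}
\label{sec:tradeoff}

\subsection{Worst-case systems}

\begin{theorem}
\label{thm:main}
Fix $n_0$ and let $N\to\infty$. Let $V\geq0$ and $\eta\in[0,1)$ depend on $N$, with $V=o(N)$.
\begin{enumerate}
\item[(a)] Suppose that $\eta>0$ and $V=o(\eta N)$. Let $\kappa$ be the largest $x\in[1,N]$ such that $Vx^x\leq\eta N$. Then
\[
\Delta(N,V,\eta)=(1+o(1))\max\Big(\log_2N,\ \frac\kappa\eta\Big).
\]
\item[(b)] Suppose that $V>0$ and $\eta N=O(V)$. Then $\Delta(N,V,\eta)=\Theta(\log N+N/V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first the homogeneous system, with bandwidth $u=(M+V)/N=1+o(1)$. As $\eta<1$, some chunk is not cut. The number of its holders at most doubles in a time $1/u$. In both cases we thus have
\begin{equation}
\Delta\geq(1-o(1))\log_2N .
\label{eq:log}
\end{equation}

\paragraph*{Upper bound in (a).} The assumptions imply $\kappa\to\infty$. Fix $q\geq14$ and put
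\[
F=\big\lceil(1+1/q)\max(\log_2N,\kappa/\eta)\big\rceil .
\]
We claim that $K\leq(1+o(1))\kappa$, uniformly over the systems. This is clear if $\kappa=N$ or $K\leq1$. Otherwise $V>0$ and $\kappa^\kappa=\eta N/V$. For large $N$ we have $q^2/F\leq q^2\eta/\kappa\leq\eta$, so Lemma~\ref{lem:groups} gives
\[
(K-1)\ln\frac{K-1}{2q^2}\leq\kappa\ln\kappa ,
\]
and the claim follows. For large $N$, we get $K+3q^4+1\leq(1+1/q)\kappa\leq\eta F\leq F$. By Theorem~\ref{thm:upper}(a), $\Delta\leq(1+C_0/q)F$. It remains to take $q$ arbitrarily large.

\paragraph*{Lower bound in (a).} Fix $\lambda\geq3$. Put $L=\lfloor(1-1/\lambda)\kappa\rfloor\leq N-1$ and $n=\lfloor(N-1)/L\rfloor$. We have $nL\geq\max(L,N-L)$, so $n\geq N/(2L)$. For $1\leq j\leq L$, take $n$ peers of bandwidth
\[
x_j=\frac{\eta}{\lambda\kappa}\,(3\lambda L)^{j-L}.
\]
Their total bandwidth is at most $N/3$. One more peer brings the total to $M+V$, and the remaining peers have bandwidth $0$.

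We have $W(x_j)\geq Nx_j/(2L)>Nx_j/(3L)$. For $j\geq2$, the last quantity is $\lambda Nx_{j-1}$. For $j=1$, it is at least $\lambda V$ provided that
\[
V\lambda\kappa(3\lambda L)^L\leq\eta N .
\]
This holds for large $N$, because $\lambda\kappa(3\lambda L)^L\leq\kappa^\kappa$ when $\kappa$ is large. So $x_1,\ldots,x_L$ is a $\lambda$-ladder, and $1/(\lambda x_L)=\kappa/\eta$. By Theorem~\ref{thm:lower}, a scheme with cut rate at most $\eta$ and delay $T$ has either $T>\kappa/\eta$ or
\[
T\geq\Big(1-\frac1\lambda\Big)^2\,\frac{L-1/2}{\eta}=\Big(\Big(1-\frac1\lambda\Big)^3-o(1)\Big)\frac\kappa\eta .
\]
We take $\lambda$ arbitrarily large and combine this with~\eqref{eq:log}.

\paragraph*{Case (b).} With $q=14$ and $F=\lceil\max(\log_2N,q^2N/V)\rceil$, all slow peers are unused and $K=0$. Theorem~\ref{thm:upper}(b) gives the upper bound.

For the lower bound, we follow the example of~\cite{mathieu}. Take $N-1$ peers of bandwidth $x_1=4V/N$, and one peer with the rest of the bandwidth. For large $N$, $x_1$ is a $3$-ladder of length $1$. By Theorem~\ref{thm:lower}, either $T>N/(12V)$ or $\eta T\geq2/9$. Both imply $T=\Omega(N/V)$, and~\eqref{eq:log} completes the proof.
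\end{proof}

\subsubsection{Examples}

In case (a), as long as $\kappa<N$, we have $\kappa\sim\log_2X/\log_2\log_2X$ with $X=\eta N/V$. Table~\ref{tab:regimes} lists some consequences.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Excess $V$ & Cut rate $\eta$ & Worst-case delay $\Delta$\\
\hline
positive constant & $O(1/N)$ & $\Theta(N)$\\
positive constant & $N^{-\alpha}$ & $\sim(1-\alpha)N^\alpha\ln N/\ln\ln N$\\
positive constant & $\gamma/\log_2\log_2N$ & $\sim\max(1,1/\gamma)\log_2N$\\
$N^{\alpha}$ & $\gamma/\log_2\log_2N$ & $\sim\max(1,(1-\alpha)/\gamma)\log_2N$\\
$0$ & any value in $(0,1)$ & $\sim N/\eta$\\
\hline
\end{tabular}
\caption{Delays given by Theorem~\ref{thm:main}, for constants $0<\alpha<1$ and $\gamma>0$}
\label{tab:regimes}
\end{table}

Three points stand out:
\begin{itemize}
\item The first line is the original curse, which survives $O(1/N)$ cuts per chunk.
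\item The third line locates the threshold at $\gamma=1$. From there on, the homogeneous system is asymptotically a worst one.
\item A tiny excess changes everything. With $V=0$, no cut rate below $1$ brings the worst-case delay below linear.
\end{itemize}

\paragraph*{Remark.} For a constant $V>0$, the curse can be lifted without increasing the number of pieces at all. Let $\eta=1/\log_2\log_2N$. The source regroups the stream into chunks of size $1+\eta$, which adds $O(1)$ to the delay, and then cuts them at rate $\eta$. It emits at most one piece per second on average. Rescaling data and time by $1+\eta$ leaves the bandwidths unchanged, so the delay is still at most $(1+o(1))\log_2N$.

By the same rescaling, equal chunks of size $\sigma$ have worst-case delay $\Theta(\sigma N)$. They need $\Omega(N/\log N)$ pieces per second to guarantee a logarithmic delay.

\subsection{Individual systems}

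A given system may need far fewer cuts than the worst one. Algorithm~\ref{algo:groups} adapts to this, because about half of its groups form a ladder.

\begin{theorem}
\label{thm:instance}
For every $\delta\in(0,\frac12]$, there is a constant $C_\delta$ such that the following holds when $N$ is large enough in terms of $\delta$ and $n_0$. Suppose that a feasible system admits some scheme with delay $T\geq\log_2N$ and cut rate $\eta\leq\frac13$. Then the scheme of Theorem~\ref{thm:upper}(a), with $F=\lceil T\rceil$ and $q$ depending only on $\delta$, has delay $(1+\delta)T$ and cut rate at most $(2+\delta)\eta+C_\delta/T$.
\end{theorem}

\begin{proof}
Choose $q\geq14$ such that $C_0/q\leq\delta/2$ and $2(1-1/q)^{-2}\leq2+\delta$. Call an index $j<K$ \emph{wide} if $y_{j+1}\geq q^3y_j$. If $j<K$ is not wide, then~\eqref{eq:full} gives $|G_j|>N/(2q^5)$. So all but $O_q(1)$ indices are wide.

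If $j$ is wide and $j+2\leq j'\leq K$, then~\eqref{eq:full} also gives
\[
W(y_{j'})\geq W(y_{j+2})>Ny_{j+1}/q^2\geq qNy_j .
\]
Keep every second wide index, and consider the corresponding values $y_j$. The first one exceeds $V/N$, so the following ones form a $q$-ladder. They are below $q^2/T$ and grow by a factor at least $q$ at each step. Removing the last three leaves a $q$-ladder of length at least $K/2-O_q(1)$, whose terms are at most $1/(qT)$.

If this ladder is empty, then $K=O_q(1)$. Otherwise Theorem~\ref{thm:lower} applies with $\lambda=q$. In both cases, for a suitable $C_\delta$,
\[
K+3q^4+1\leq(2+\delta)\eta T+C_\delta .
\]
As $(2+\delta)\eta\leq\frac56$, this is at most $F$ for large $N$. Theorem~\ref{thm:upper}(a) gives the stated cut rate, and a delay $(1+\delta/2)\lceil T\rceil\leq(1+\delta)T$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the one-to-one model with a constant positive excess, the curse of heterogeneity comes from giving equal chunks to unequal peers. It disappears asymptotically once one chunk out of $\log_2\log_2N$ is cut in two, and this rate is sharp. More generally, each scale of slow peers that the system depends on needs about one piece per delay period, and counting these scales gives the worst-case trade-off between cuts and delay.

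These are limits for large systems, and the convergence in our proofs is slow. The scheme also needs to know all bandwidths, and its pieces can be very small. Whether a decentralized protocol can approach the same trade-off remains open, as does the removal of the factor $2$ for individual systems.

\end{document}
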